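# Sources Attaining the Cardinality Bounds for Common Information and the Collaborative Correlation Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chitambar, Hsieh and Winter characterized the public and secret correlation rates needed to generate a distribution $Q(XYZ)$ with a collaborating third party. Their formula has two auxiliary variables, $U$ and $V$. We ask how far the general bounds on the ranges of these variables can be lowered, and find that they cannot be lowered at all. For every sufficiently large $N$, there is an open set of distributions on alphabets of sizes $N,2,N$ for which part of the optimal trade-off requires $|\mathcal U|\geq|\mathcal X||\mathcal Y||\mathcal Z|+1$. This matches the Carathéodory bound and exceeds by one the bound stated in their theorem. The same construction gives an open set of distributions on alphabets of sizes $2N,N$ for which every minimizer in Wyner's common information takes at least $|\mathcal X||\mathcal Y|$ values. Thus Wyner's bound of 1975, and with it the bound on $V$, is also attained.

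## I. Introduction

A single-letter formula can be evaluated only when the ranges of its auxiliary variables are under control. Consider the task studied by Chitambar, Hsieh and Winter [1]. Alice, Bob and Charlie wish to output many copies of a triple $XYZ$. All three read a public source of randomness, and Alice and Bob also hold a key that Charlie does not see. The optimal rates are expressed through a variable $U$ for the public source and a variable $V$ for the key. Theorem 7 of Ref. [1] restricts these to $|\mathcal X||\mathcal Y||\mathcal Z|$ and $|\mathcal X||\mathcal Y|$ values. The second bound is inherited from Wyner's common information [2].

There is reason to suspect that such bounds are wasteful. They come from Carathéodory's theorem, which reweights the conditional distributions but never moves them. Every $m\times n$ distribution is a mixture of only $\min(m,n)$ product distributions, and for the doubly symmetric binary source Wyner's minimum needs two values instead of four [2]. In other problems, perturbation arguments give bounds that Carathéodory's theorem misses [3].

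This paper shows that no general improvement is possible here. On suitable alphabets, Wyner's bound is attained exactly (Theorem 2). In the collaborative problem, $U$ can require $|\mathcal X||\mathcal Y||\mathcal Z|+1$ values (Theorem 3). That is the bound proved in Lemma 9 of Ref. [1]. So the lemma is sharp, while the last clause of their Theorem 7 must be increased by one. Their rate formula is unaffected.

The closest earlier result is due to Benger, Asoodeh and Chen [4], who proved that the bound $|\mathcal X|+1$ for the information bottleneck is tight; see Ref. [5] for binary sources. As in their work, our extra value is forced by a straight segment of a trade-off curve. Their example needs one component per input letter and one more, whereas we must force one component per entry of the joint distribution. For common information, the dual description that we use goes back to Witsenhausen [6] and was developed in Ref. [7]. Bruno and Vaccaro [8] recently proved that the quantity is NP-hard to compute. We know of no earlier nontrivial source attaining Wyner's bound.

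Our method is to tune a mean-field free energy until several families of global maximizers coexist. This viewpoint is borrowed from Potts models on bipartite graphs (cf. [9]). We then show that the maximizers satisfy no nontrivial linear equation.

Sect. II reduces the problem to this spanning property, and Sect. III recalls the known bounds. The results are stated in Sect. IV and proved in Sects. V–VII. Two estimates are deferred to the Appendix.

Logarithms are natural, $h$ is the binary entropy, and $X-W-Y$ denotes a Markov chain. For a nonnegative vector $b$ we write $b(S)=\sum_{x\in S}b_x$, and $|b|$ for the sum of all entries. Asymptotics refer to $N\to\infty$ and are uniform over the letters and the allowed parameters. The symbol $\tilde O$ hides powers of $\ln N$, and $\asymp$ hides constant factors. We write $\approx$ for equality up to $\tilde O(N^{-1/2})$. A quantity is *negligible* if it is $O(N^{-r})$ for every fixed $r$.

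## II. Replacing Auxiliary Variables by Mixtures

The common information of a pair $XY$ with distribution $\mu$ is
$$C(\mu)=C(X:Y)=\min_{X-W-Y} I(XY;W).\tag{1}$$
Given $Q(XYZ)$, call $U,V$ *admissible* if $XY-U-Z$ and $X-UV-Y$. They *attain* the rate pair $(R_P,R_K)$ if
$$R_P\geq I(XYZ;U),\qquad R_K\geq I(XY;V|U).\tag{2}$$
Let $\mathcal R(Q)$ be the set of attained pairs.

An admissible $U$ writes $Q$ as a mixture of products $\mu_u\otimes a_u$, with $\mu_u$ on $\mathcal X\times\mathcal Y$ and $a_u$ on $\mathcal Z$. The best choice of $V$ then gives $I(XY;V|U)=\mathbb E\,C(\mu_U)$. For a linear functional $\mathcal L$ and $\lambda\geq0$, define
$$F(a,\mu)=H(a)+H(\mu)-\lambda C(\mu)+\mathcal L(\mu\otimes a).\tag{3}$$
A *maximizer* will always mean a global maximizer of $F$.

**Lemma 1.** Let $n=|\mathcal X||\mathcal Y||\mathcal Z|$, and suppose that $F$ has finitely many maximizers.

1. Suppose that $\lambda=0$ and that their vectors $\mu\otimes a$ span $\mathbb R^n$. Then, for a nonempty open set of $Q$, every variable attaining $C(XY:Z)$ takes at least $n$ values.
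2. Suppose that $\lambda>0$ and that their vectors $(\mu\otimes a,C(\mu))$ span $\mathbb R^{n+1}$. Then, for a nonempty open set of $Q$, the boundary of $\mathcal R(Q)$ contains a segment on which $U$ must take at least $n+1$ values.

**Proof.** All admissible $U,V$ satisfy
$$\begin{aligned}I(XYZ;U)+\lambda I(XY;V|U)&\geq H(Q)+\mathcal L(Q)-\mathbb E F(a_U,\mu_U)\\&\geq H(Q)+\mathcal L(Q)-\max F.\end{aligned}\tag{4}$$
In part 2, the convex hull of the given vectors has dimension $n$. Remove its relative boundary and the finitely many convex hulls of at most $n$ of the vectors. A nonempty relatively open set of pairs $(Q,R_K)$ remains.

Represent such a pair as a mixture of maximizers, let $U$ be the label, and choose $V$ optimally. Equality holds in (4), so $R_P=I(XYZ;U)$ and $R_K$ form a boundary point of $\mathcal R(Q)$. Any other $U,V$ attaining this point also give equality in (4). Their components are therefore maximizers, and $\mathbb E\,C(\mu_U)=R_K$ because $\lambda>0$. By the choice of $(Q,R_K)$, there are at least $n+1$ components. Varying $R_K$ gives the segment.

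Part 1 is the same argument without the last coordinate. ∎

## III. Cardinality Bounds in the Three Models

### A. Common Information

Wyner [2] showed that (1) is the least rate of shared randomness from which two parties can generate $XY$. He also showed that the minimum is attained with $|\mathcal W|\leq|\mathcal X||\mathcal Y|$.

### B. The Adversarial Model

When Charlie is an eavesdropper, Winter [10] obtained the rates $R_P\geq I(Z;U)$ and $R_K\geq I(XY;V|U)$, subject to $XY-Z-U$ and $X-UV-Y$. Here $|\mathcal V|\leq|\mathcal X||\mathcal Y|$ suffices.

### C. The Collaborative Model

When Charlie collaborates, the achievable region is $\mathcal R(Q)$ [1, Thm. 7]. By Ref. [1, Lemma 9], followed by Wyner's bound for each value of $U$, every point is attained with
$$|\mathcal U|\leq|\mathcal X||\mathcal Y||\mathcal Z|+1,\qquad|\mathcal V|\leq|\mathcal X||\mathcal Y|.$$

## IV. Statement of Results

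**Theorem 2.** For every sufficiently large $N$, there is a nonempty open set of distributions with $|\mathcal X|=2N$ and $|\mathcal Y|=N$ for which every $W$ attaining $C(X:Y)$ takes at least $|\mathcal X||\mathcal Y|$ values.

**Theorem 3.** For every sufficiently large $N$, there is a nonempty open set of distributions $Q$ with $|\mathcal X|=|\mathcal Z|=N$ and $|\mathcal Y|=2$ having the following property. The boundary of $\mathcal R(Q)$ contains a segment such that any admissible $U,V$ attaining one of its points satisfy
$$|\mathcal U|\geq|\mathcal X||\mathcal Y||\mathcal Z|+1.$$

The region attained with $|\mathcal U|\leq|\mathcal X||\mathcal Y||\mathcal Z|$ is closed, by compactness. It therefore misses a whole neighborhood of each such point.

**Corollary 4.** In both three-party models, there are sources with $|\mathcal X|=2N$ and $|\mathcal Y|=N$, for all large $N$, that require $|\mathcal V|\geq|\mathcal X||\mathcal Y|$.

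**Proof.** Take $XY$ from Theorem 2, let $Z$ be constant, and consider the rate pair $(0,C(X:Y))$. In either model $U$ is independent of $XY$. Hence $V$ attains (1) conditionally on each value of $U$. ∎

**Remark 5.** The bound $n=|\mathcal X||\mathcal Y||\mathcal Z|$ on $U$ does hold if one afterwards takes a convex hull. Indeed, for fixed components, the weights reproducing $Q$ form a polytope whose vertices have at most $n$ nonzero entries, and both rates are affine in the weights. Even then $n$ cannot be lowered in general: read the first variable of Theorem 2 as a pair $XY$ and consider the minimal public rate $C(XY:Z)$.

We prove both theorems by verifying the hypotheses of Lemma 1. *Case I* ($\lambda=0$) gives Theorem 2, for the pair formed by $XY$ and $Z$. *Case II* ($\lambda>0$) gives Theorem 3.

## V. The Maximizers

### A. Choice of Parameters

Let $\mathcal X=\mathcal Z=[N]$ and $\mathcal Y=\{0,1\}$. Write $\mu=(b,c)$, where $b_x=\mu(x,0)$ and $c_x=\mu(x,1)$. We take
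$$F(a,\mu)=H(a)+H(\mu)-\lambda C(\mu)+J\langle a,c\rangle-\ell\langle a,b\rangle+\eta|b|.\tag{5}$$
Agreement of $X$ with $Z$ is thus rewarded when $Y=1$ and penalized when $Y=0$. The function is invariant under permutations of $[N]$. Set
$$\ell=\Lambda N^2,\qquad\lambda=\frac LN,\qquad\eta=\frac{\theta+J+L\ln(eN)}N.$$
Put $k=\lfloor\sqrt{\ln N}\rfloor$ and $\chi(i)=\theta+L\ln i-i$, with $i\chi(i)=0$ at $i=0$. Define
$$s_1=k\chi(k)-(k+1)\chi(k+1),\qquad s_2=k\chi(k)+(k+1)\chi(k+1).$$
The parameters range over a box. Three of its coordinates are
$$3\leq\Lambda\leq4,\qquad|J-2\ln N|\leq N^{-1/2},\qquad|s_1|\leq N^{-1/2}.$$

- In Case I we fix $L=0$, so that $\theta=2k+1-s_1$.
- In Case II there is a fourth coordinate $|s_2|\leq2N^{-1/2}$, and $s_1,s_2$ determine $\theta,L$. Here $\chi(k)\approx\chi(k+1)\approx0$, so $L=k+O(1)$ and $\theta=-(1+o(1))k\ln k$.

In both cases $\lambda,\eta=\tilde O(1/N)$, and
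$$1+L=o(|\theta|),\qquad|\theta|=o(J).\tag{6}$$

### B. Optimizing over $\mu$

The function $\Phi(\mu)=H(\mu)-C(\mu)=\max_{X-W-Y}H(XY|W)$ is concave and continuous [6]. Since $H-\lambda C=(1-\lambda)H+\lambda\Phi$, each $a$ has a unique optimal $\mu(a)=(b,c)$, and it has full support.

Let $G(a)=F(a,\mu(a))$. By uniqueness and the envelope theorem, up to an additive constant independent of $x$,
$$\partial_xG=-\ln a_x+Jc_x-\ell b_x.\tag{7}$$
Define
$$\Xi=e^{G(a)-H(a)},\qquad\hat b_x=e^{\eta-\ell a_x}/\Xi,\qquad\hat c_x=e^{Ja_x}/\Xi.$$
In Case I, $\mu(a)=(\hat b,\hat c)$ exactly. The next two lemmas hold in both cases and are proved in the Appendix.

**Lemma 6.** For every $a$, the distribution $\mu(a)$ satisfies
$$|b_x-\hat b_x|+|c_x-\hat c_x|=\tilde O(\hat c_x/N),\qquad b_x\ln(b_x/\hat b_x)\leq\tilde O(\hat c_x/N).\tag{8}$$

**Lemma 7.** Let $[N]=A\sqcup K$, with $a_x=\Omega(1/N)$ on $A$, and let $\mu=\mu(a)$.

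1. If $K$ is empty, then $|b|$, $C(\mu)$ and all $c_x-\hat c_x$ are negligible.
2. Suppose that $K$ is nonempty, $b_x\asymp c_x$ on $K$, and $c(K)=\tilde O(1/N)$. Then $b(A)$ is negligible, and
$$\begin{aligned}\ln(b_x/\hat b_x)&=\lambda\ln|b|+O(\lambda|b|)&&(x\in K),\\ \ln(c_x/\hat c_x)&=O(\lambda|b|)&&(x\in K),\\ \ln(c_x/\hat c_x)&=-\lambda|b|+O(\lambda|b|^2)&&(x\in A).\end{aligned}\tag{9}$$
In Case II, moreover, $C(\mu)=|b|\ln(e/|b|)+O(|b|^2)$.

### C. A One-Letter Problem

For small $\sigma,\tau$, let
$$g_{\sigma\tau}(p)=\max_{q>0}\,\bigl[p(1+\sigma-\ln p)+q(1+\tau-\ln q)-\Lambda pq\bigr].$$
Then $g_{\sigma\tau}'(p)=\sigma-\ln p-\Lambda e^{\tau-\Lambda p}$, and the critical points correspond to the solutions of
$$\ln p+\Lambda q=\sigma,\qquad\ln q+\Lambda p=\tau.\tag{10}$$

Since $pg_{00}''(p)=\Lambda^2pe^{-\Lambda p}-1$, the derivative $g_{00}'$ has at most three zeros, counted with multiplicity. The solution with $p=q$ has $\Lambda p>1$, because $\Lambda>e$, so it is a strict local minimum. There are consequently exactly two other solutions, both nondegenerate maxima. By symmetry they are $(u_+,u_-)$ and $(u_-,u_+)$, with $0<u_-<u_+<1$, and both maxima are global. Put
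$$w=u_+-u_-,\qquad\Gamma=1-\Lambda^2u_+u_->0,\qquad\kappa=\Lambda u_+u_-w/\Gamma>0.$$
Implicit differentiation gives $w'(\Lambda)=\kappa$, so $w$ is strictly increasing.

These solutions extend smoothly to solutions $(\bar p_\pm,\bar q_\pm)$ of (10), equal to $(u_\pm,u_\mp)$ at the origin. When $\sigma=\tau$, we have $\bar p_\pm=\bar q_\mp$ and the two values of $g$ agree. The derivative of their difference in $\sigma$ is $\bar p_+-\bar p_-$. Hence, as $\sigma,\tau\to0$,
$$g_{\sigma\tau}(\bar p_+)-g_{\sigma\tau}(\bar p_-)=(w+o(1))(\sigma-\tau).\tag{11}$$

Let $\partial$ denote $\partial_\tau-\partial_\sigma$ at the origin. From (10),
$$\partial\ln\bar p_\pm=-(1+\Lambda u_\mp)/\Gamma,\qquad\partial\ln\bar q_\pm=(1+\Lambda u_\pm)/\Gamma.$$
Therefore
$$\partial(\bar p_\pm\bar q_\pm)=\pm\kappa,\qquad\partial\,\frac{\bar q_+-\bar q_-}{\bar p_+-\bar p_-}=-\frac2\Gamma.\tag{12}$$

### D. Classification

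Write $\varepsilon=(1+L)/N^2$ and $(p_x,q_x,r_x)=N^2(a_x,b_x,c_x)$.

**Proposition 8.** Every maximizer is of one of the following two kinds.

*Flat.* All $c_x\asymp1/N$, and $[N]=A\sqcup K$ with $i=|K|=\tilde O(1)$. On $A$, $a_x\asymp1/N$ and $b_x$ is negligible. On $K$, $b_x\asymp1/N$ and $a_x$ is negligible.

*Peaked.* We have $F=J+\tilde O(1/N)$. For one letter $v$, both $a_v$ and $c_v$ are $1-O(1/N)$, and $b_v$ is negligible. The numbers
$$\sigma=\ln(N^2a_v)-Jc_v+J/N^2,\qquad\tau=\ln(N^2c_v)-Ja_v+\eta+\lambda\ln|b|\tag{13}$$
satisfy $\sigma\approx\tau\approx0$. Each $x\neq v$ has a sign $\pm$ for which
$$(p_x,q_x)=(\bar p_\pm,\bar q_\pm)(\sigma,\tau)+O(\varepsilon),\qquad r_x\approx1.\tag{14}$$
If $j$ is the number of plus signs, then
$$\tau-\sigma=\tilde O(N^{-2}),\qquad1-\frac{2j}N=(1+o(1))\frac{\theta}{wJ}.\tag{15}$$

**Proof.** Taking $b=0$ and $a=c$, either uniform or a point mass, gives
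$$\max F\geq\max(2\ln N+J/N,\ J).\tag{16}$$
Dropping the term $-\lambda C$ gives
$$G(a)\leq H(a)+\ln\sum_x\bigl(e^{\eta-\ell a_x}+e^{Ja_x}\bigr).\tag{17}$$
At a maximizer, optimality in $a$ gives
$$a_x=e^{Jc_x-\ell b_x}/\Xi_a,\qquad\ln\Xi_a=F-H(\mu)+\lambda C(\mu)-\eta|b|\geq\ln N-O(1).\tag{18}$$

Let $s=\max_xa_x$. Then $H(a)\leq\ln2+(1-s)\ln N$. By convexity,
$$\sum_x(e^{Ja_x}-1)\leq(e^{Js}-1)/s=O(N+N^{2s}).$$
Thus (16) and (17) imply $2\leq1-s+\max(1,2s)+O(1/\ln N)$. Either $s$ or $1-s$ is therefore $O(1/\ln N)$.

*Suppose that $s=O(1/\ln N)$.* By (8) and normalization, $\Xi\asymp N$ and $c_x\asymp1/N$. Then (18) gives $\Xi_a\asymp N$ and $a_x\asymp e^{-\ell b_x}/N$.

Let $A=\{x:a_x\geq N^{-3/2}\}$, which is nonempty. On $A$ we have $\hat b_x\leq e^{-\sqrt N}$. The second bound in (8) gives $b_x=\tilde O(N^{-5/2})$, and so $a_x\asymp1/N$.

For $x\in K=[N]\setminus A$, move the mass $a_x$ gradually to a letter of $A$. Along this path we still have $\Xi\asymp N$. Integrating (7) and using (8), we find that $G$ increases by at least
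$$\Omega(1/N)\,(1-e^{-\ell a_x})-\tilde O(N^{-3/2}).$$
Maximality forces $\ell a_x=o(1)$. Hence $b_x\asymp1/N$ by (8), and $a_x$ is negligible by (18).

Now (16) and (17) give
$$N^2+NJ\leq(N-i)\bigl(N+J+ie^\eta+\tilde O(1/N)\bigr).$$
It follows that $i^2\leq\tilde O(i+1)$, so $i=\tilde O(1)$. Lemma 7 shows that $b(A)$ is negligible.

*Suppose that $a_v=1-O(1/\ln N)$.* Here $e^{Ja_v}\asymp N^2$, and all other terms of the sum in (17) are $O(1)$. By (8), $c_v=1-\tilde O(1/N)$, $b_v=\tilde O(N^{-3})$, and $b_x,c_x=O(N^{-2})$ for $x\neq v$. Eq. (18) then gives $a_x\asymp N^{-2}$.

For any $a$ whose entries off $v$ are $O(N^{-2})$, (8) gives $b_x\asymp c_x\asymp N^{-2}$ off $v$. Lemma 7 thus applies with $A=\{v\}$. It shows that $b_v$ is negligible, that $|b|\asymp1/N$, and that
$$\frac{b_x}{c_v}=|b|^\lambda e^{\eta-\ell a_x-Ja_v+O(\varepsilon)},\qquad\frac{c_x}{c_v}=e^{Ja_x-Ja_v+O(\varepsilon)}.\tag{19}$$
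In particular, $\sigma\approx\tau\approx0$ and $r_x\approx1$. At a maximizer, (18) and (19) show that $(p_x,q_x)$ solves (10) up to $O(\varepsilon)$. The estimate of $F$ follows from (16) and (17).

Next vary one $p_x$ over a bounded range, compensating at $v$. By (19), the ratios $b_y/c_v$ and $c_y/c_v$ for $y\neq x,v$ change by factors $1+\tilde O(1/N)$. Thus $c_v$ and $|b|$ change by $\tilde O(N^{-2})$, and so do $\sigma$ and $\tau$. Along the path, (7) gives
$$\partial_xG-\partial_vG=g_{\sigma\tau}'(p_x)+\tilde O(N^{-2}).$$
At the maximizer we must therefore have
$$g_{\sigma\tau}(p_x)\geq\max_\pm g_{\sigma\tau}(\bar p_\pm)-\tilde O(N^{-2}).$$
So $p_x$ is within $o(1)$ of $u_+$ or $u_-$, and nondegeneracy yields (14). By (11), the presence of a plus sign implies $\tau-\sigma\leq\tilde O(N^{-2})$. The presence of a minus sign implies $\sigma-\tau\leq\tilde O(N^{-2})$.

Finally, normalization gives $N(a_v-c_v)\approx1+w(1-2j/N)$. Substituting in (13),
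$$N(\tau-\sigma)=\theta-Jw(1-2j/N)+O(1+L).$$
By (6), the preceding inequalities exclude $j=0$ and $j=N-1$. Both signs occur, and (15) follows. ∎

The *pattern* of a maximizer is its assignment of a *type* to each letter: $A$ or $K$ in the flat case, and $v$, $+$ or $-$ in the peaked case.

**Lemma 9.** For fixed parameters, each pattern belongs to at most one maximizer. Hence there are finitely many maximizers, and in each of them $(a_x,b_x,c_x)$ depends only on the type of $x$.

**Proof.** Join two distinct maximizers with the same pattern by a segment with direction $(a',b',c')$. The second derivative of $F-\lambda\Phi$ along it is
$$-\sum_x\frac{a_x'^2}{a_x}-(1-\lambda)\sum_x\Bigl(\frac{b_x'^2}{b_x}+\frac{c_x'^2}{c_x}\Bigr)+2J\langle a',c'\rangle-2\ell\langle a',b'\rangle.$$
Use $2|a_x'b_x'|\leq\sqrt{a_xb_x}\,(a_x'^2/a_x+b_x'^2/b_x)$ and its analogue for $c$. On the segment, $\ell\sqrt{a_xb_x}\leq\sqrt{1-\Gamma}+o(1)$. Also $J\sqrt{a_xc_x}=o(1)$, except at a peak.

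At a peak, normalization and Cauchy–Schwarz give $a_v'^2\leq(1-a_v)\sum_{x\neq v}a_x'^2/a_x$, and the corresponding bound for $c_v'$ in terms of the other entries of $\mu$. This suffices, since $J\sqrt{(1-a_v)(1-c_v)}=o(1)$.

The second derivative is therefore negative. As $\Phi$ is concave, $F$ is strictly concave on the segment, which is a contradiction. The last assertion follows from permutation invariance. ∎

**Lemma 10.** Let $a$ be uniform on $A$, up to negligible errors, where $i=N-|A|=\tilde O(1)$. Then
$$e^{G(a)}=N^2+NJ+J^2/2+i\chi(i)+\tilde O(1/N).\tag{20}$$
For $x\in A$ and $y\notin A$, the following hold up to $\tilde O(N^{-2})$:
$$|b|=\frac iN,\quad c_x=\frac1N,\quad\frac{c_x-c_y}{a_x}=\frac JN,\quad\frac{b_y}{a_x}=1+\frac{L+\chi(i)-i}N.\tag{21}$$

**Proof.** For $i=0$, use part 1 of Lemma 7. Otherwise, (8) shows that $\Xi/N$, $Nb_y$ and $Nc_y$ are all $1+\tilde O(1/N)$. Part 2 of Lemma 7 then applies, giving $|b|=i/N+\tilde O(N^{-2})$ and
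$$\Xi b_y=1+\frac{J+L+i+\chi(i)}N+\tilde O(N^{-2}),\qquad\Xi|c|=N+J+\frac{J^2/2-Li}N+\tilde O(N^{-2}).$$
Since $|b|+|c|=1$,
$$\Xi=N+J+i+\frac{J^2/2+i(J+i+\chi(i))}N+\tilde O(N^{-2}).$$
Multiplying by $N-i$ gives (20). Substituting in (9) gives (21). ∎

Consequently, a flat maximizer must maximize $i\chi(i)$ up to $\tilde O(1/N)$. In Case I this forces $i\in\{k,k+1\}$. In Case II, we have $\chi''(i)=-L/i^2$, so $\chi(i)\leq-\Omega(1/k)$ at every other positive integer. This forces $i\in\{0,k,k+1\}$. We call these values of $i$ *allowed*.

## VI. Coexistence

We use the Poincaré–Miranda theorem [11]: continuous functions $f_1,\dots,f_d$ on a $d$-dimensional box have a common zero if each $f_m$ is nonpositive on one of the two faces normal to coordinate $m$ and nonnegative on the other.

**Proposition 11.** At some point of the parameter box, $F$ has flat maximizers for every allowed $i$, together with two peaked maximizers having different values of $j$.

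**Proof.** Let $j_0=\frac N2\bigl(1-\theta/(wJ)\bigr)$, evaluated at the center of the box. Divide the maximizers into flat classes $\mathsf F_i$, one for each allowed $i$, and two peaked classes according to whether $j\leq j_0$.

By (15) and the monotonicity of $w$, one peaked class is absent when $\Lambda=3$ and the other is absent when $\Lambda=4$. Call them $\mathsf P$ and $\mathsf P'$, respectively. Using also (16), (20) and the value of $F$ at a peaked maximizer, we obtain the following exclusions.

| Coordinate | Absent on the lower face | Absent on the upper face |
|---|---|---|
| $J$ | $\mathsf P,\mathsf P'$ | all $\mathsf F_i$ |
| $\Lambda$ | $\mathsf P$ | $\mathsf P'$ |
| $s_1$ | $\mathsf F_k$ | $\mathsf F_{k+1}$ |
| $s_2$ (Case II) | $\mathsf F_k,\mathsf F_{k+1}$ | $\mathsf F_0$ |

Let $\Omega_{\mathsf c}$ be the set of parameters at which class $\mathsf c$ occurs. These sets cover the box. They are closed, because a limit of maximizers is a maximizer and, for fixed $N$, different patterns stay apart.

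Put $\phi_{\mathsf c}=\max(0,\delta-\operatorname{dist}(\cdot,\Omega_{\mathsf c}))$. For small $\delta>0$, this function vanishes on every face from which $\mathsf c$ is absent. For each row of the table, sum the $\phi_{\mathsf c}$ in its middle column and subtract those in its last column. The resulting functions have a common zero.

At that zero some $\phi_{\mathsf c}$ is positive, and the equations then force all of them to be positive. Letting $\delta\to0$ along a convergent subsequence gives a point in every $\Omega_{\mathsf c}$. ∎

## VII. Spanning

Fix the parameters supplied by Proposition 11. We first compare the two peaked maximizers and then rule out linear equations.

### A. The Two Peaked Maximizers

Within a peaked maximizer, write $[f]=f_+-f_-$ and $f^*=f_v-f_-$ for differences between types. By (14), (15) and (19),
$$\frac{[b]}{[a]}=-1+\tilde O(N^{-2}),\qquad[pq]=\tilde O(N^{-2}),\qquad\frac{[c]}{[a]}=\frac J{N^2}+O(\varepsilon).\tag{22}$$

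Let $\Delta$ denote the difference between the two maximizers, comparing letters of the same type. Put $\nu=w\,\Delta j/N^2$, ordering them so that $\nu\geq w/N^2$. Let
$$D=|\Delta a_v|+|\Delta c_v|+\bigl|\Delta|b|\bigr|+\nu.$$
By (13),
$$\Delta\sigma=-J\Delta c_v+O(D),\qquad\Delta\tau=-J\Delta a_v+O((1+L)D).$$
Hence $\Delta p_\pm,\Delta q_\pm,\Delta r_\pm=O(JD)$, by (14) and (19). Up to negligible errors,
$$1-a_v=N^{-2}\sum_{x\ne v}p_x,\qquad|b|=N^{-2}\sum_{x\ne v}q_x,\qquad1-c_v=|b|+N^{-2}\sum_{x\ne v}r_x.$$
Taking differences gives $(\Delta a_v,\Delta|b|,\Delta c_v)=(-\nu,-\nu,\nu)+\tilde O(N^{-1/2}D)$. Thus $D=O(\nu)$, and
$$(\Delta a_v,\Delta|b|,\Delta c_v)/\nu\approx(-1,-1,1).\tag{23}$$
It follows that $(\Delta\sigma,\Delta\tau)=J\nu(-1,1)+O((1+L)\nu)$. For any fixed smooth function $\varphi$ of $p_\pm,q_\pm$, (14) now gives
$$\Delta\varphi=J\nu\,\partial\varphi+O((1+L)\nu).\tag{24}$$

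### B. Linear Equations

Suppose that $N\times N$ matrices $E,E'$ and a number $\zeta$ satisfy
$$a^{\mathsf T}(Eb+E'c)+\zeta C(\mu)=0\tag{25}$$
at every maximizer, where $\zeta=0$ in Case I. We must show that $E$, $E'$ and $\zeta$ vanish.

The solutions of (25) form a representation of the symmetric group. Under simultaneous permutation of rows and columns, $\mathbb R^{N\times N}$ is the direct sum of:

1. symmetric matrices with zero diagonal and zero row sums;
2. antisymmetric matrices with zero row sums;
3. matrices $\mathbf x\mathbf 1^{\mathsf T}+\mathbf 1\mathbf y^{\mathsf T}+\operatorname{diag}(\mathbf d)$, where $\mathbf x,\mathbf y,\mathbf d$ have zero sum;
4. linear combinations of $I$ and $\mathbf 1\mathbf 1^{\mathsf T}$.

These are the isotypic components for the distinct partitions $(N-2,2)$, $(N-2,1,1)$, $(N-1,1)$ and $(N)$; see Ref. [12]. We may therefore assume that $E$ and $E'$ lie in the same component, with $\zeta=0$ except in the last.

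*Components 1 and 2.* Let $S$ be the set of plus letters in a peaked maximizer. Then $a=a_-\mathbf 1+[a]\mathbf 1_S+a^*\mathbf 1_{\{v\}}$, and likewise for $b$ and $c$. Eq. (25) becomes
$$\mathbf 1_S^{\mathsf T}M_1\mathbf 1_S+(M_2\mathbf 1_S)_v=0\qquad(|S|=j,\ v\notin S),\tag{26}$$
where
$$M_1=[a]\bigl([b]E+[c]E'\bigr),\qquad M_2=\bigl(a^*[b]\pm[a]b^*\bigr)E+\bigl(a^*[c]\pm[a]c^*\bigr)E'.$$
The upper sign belongs to component 1.

Subtract (26) for two letters $v,v'\notin S$, and vary $S$. Since $2\leq j\leq N-3$, we get $(M_2)_{vx}=(M_2)_{v'x}$ for all $x\neq v,v'$. Each column of $M_2$ is thus constant off the diagonal. Its diagonal entry and its sum vanish, so $M_2=0$.

In component 1, write $S=S_0\sqcup\{y\}$. The remaining equation $\mathbf 1_S^{\mathsf T}M_1\mathbf 1_S=0$ then has the form (26) in $(S_0,y)$, so $M_1=0$ too. By (22), the coefficients of $(E,E')$ in $M_1/[a]^2$ and $M_2/[a]$ tend to $(-1,0)$ and $(-1,1)$. Hence $E=E'=0$.

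In component 2, the coefficients in $M_2/[a]$ tend to $(-1,-1)$. By (12) and (22)–(24), their difference between the two maximizers is $J\nu\bigl((-2/\Gamma,0)+o(1)\bigr)$. The two equations are independent, and again $E=E'=0$.

*Component 3.* After an invertible change of coefficients, (25) reads $\sum_x\langle\mathbf z_x,\mathbf f_x\rangle=0$, where $\sum_x\mathbf z_x=0$ and
$$\mathbf f_x=(a_x,\ b_x,\ c_x,\ |b|a_x,\ a_xc_x,\ \ell a_xb_x).$$
Exchanging two letters $x,y$ shows that $\mathbf z=\mathbf z_x-\mathbf z_y$ is orthogonal to the difference of $\mathbf f$ between any two types of a maximizer. It suffices to prove that $\mathbf z=0$. Suppose instead that $\mathbf z=(z_1,\dots,z_6)$ has been scaled to norm one.

By (12) and (22)–(24), the peaked maximizers supply four vectors orthogonal to $\mathbf z$:
$$\begin{aligned}[\mathbf f]/[a]&=(1,-1,0,|b|,0,0)+\tilde O(N^{-2}),\\ \mathbf f^*&\approx(1,0,1,0,1,0),\\ \Delta\mathbf f^*/\nu&\approx(-1,0,1,-1,0,0),\\ \Delta([\mathbf f]/[a])/(J\nu)&=(0,-2/\Gamma,0,0,0,2\Lambda\kappa/w)+o(1).\end{aligned}\tag{27}$$
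Let $u=N|b|\in(0,1)$ in one of the peaked maximizers. The first three lines give
$$N(z_1-z_2)\approx-uz_4,\qquad z_5\approx-z_1-z_3,\qquad z_3\approx z_1+z_4.$$
For the flat maximizers with $i=k,k+1$, orthogonality to $N(\mathbf f_A-\mathbf f_K)/a_A$ gives, by (21),
$$N(z_1-z_2)+(i-L-\chi(i))z_2+Jz_3+iz_4+z_5\approx0.\tag{28}$$
Subtract the two instances of (28), solve for $z_2,\dots,z_5$, and substitute back at $i=k$.

- In Case I, $(z_1,\dots,z_5)\approx z_1(1,1,-1,-2,0)$, and then $(2u-1-J-2k)z_1\approx0$.
- In Case II, $(z_1,\dots,z_5)\approx z_1(1,1,0,-1,-1)$, and then $(u-1-L)z_1\approx0$.

In both cases $z_1,\dots,z_5\approx0$. The last line of (27) now gives $z_6=o(1)$, which contradicts the normalization.

*Component 4.* Eq. (25) takes the form
$$z_1+z_2|b|+z_3\langle a,c\rangle+z_4\ell\langle a,b\rangle+\zeta C(\mu)=0.\tag{29}$$
Suppose that its coefficient vector has norm one.

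At a flat maximizer, $\ell\langle a,b\rangle$ is negligible. Up to $\tilde O(N^{-2})$, we have $|b|=i/N$ and $\langle a,c\rangle=1/N$. In Case II, we also have $C(\mu)=(i/N)\ln(eN/i)$ to this accuracy, with value zero at $i=0$.

In Case I, subtract the equations for $k$ and $k+1$. In Case II, subtract the equation for $0$ from the other two. This bounds $z_2+\zeta\ln(eN/i)$ for $i=k,k+1$, and the two logarithms differ by $\Omega(1/k)$. In either case, apart from negligible terms,
$$|z_2|+|\zeta|=\tilde O(|z_3|/N),\qquad\text{and hence}\qquad|z_1|=\tilde O(|z_3|/N).$$

At a peaked maximizer, $\langle a,c\rangle=1-o(1)$ and $\ell\langle a,b\rangle=O(1/N)$. Therefore
$$z_3=O(1/N),\qquad z_1,z_2,\zeta=\tilde O(N^{-2}),\qquad|z_4|=1-o(1).$$

Now apply $\Delta$ to (29). By (23), $\Delta|b|=O(\nu)$ and $\Delta\langle a,c\rangle=\tilde O(N^{-1/2}\nu)$. In Case II, Lemma 7 gives $\Delta C=\tilde O(\nu)$. We conclude that
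$$\Delta(\ell\langle a,b\rangle)=\tilde O(N^{-3/2}\nu).\tag{30}$$
On the other hand, up to a negligible term,
$$\ell\langle a,b\rangle=\Lambda N^{-2}\bigl(jp_+q_++(N-1-j)p_-q_-\bigr).$$
Using (12), (22) and (24), and then (15) and (6), we find
$$\Delta(\ell\langle a,b\rangle)=\frac{\Lambda\nu}N\Bigl[\Bigl(\frac{2j}N-1\Bigr)\kappa J+O(1+L)\Bigr]=-(1+o(1))\frac{\Lambda\kappa\theta}{w}\,\frac\nu N.$$
This contradicts (30).

Thus (25) has only the zero solution. The maximizers are finite in number by Lemma 9, so Lemma 1 yields Theorems 2 and 3. ∎

## VIII. Conclusion

The Carathéodory bounds for Wyner's common information and for the collaborative correlation cost are attained on open sets of sources. No argument valid for all alphabets can remove even one value from them.

Our examples have specific alphabet shapes, and the proof gives neither an explicit source nor an explicit threshold for $N$. It would be interesting to find the worst-case cardinality for every shape, particularly for square alphabets. We have also attained the bounds on $U$ and $V$ with different sources, and do not know whether a single rate pair can require both.

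## Appendix: Proofs of Lemmas 6 and 7

Both lemmas are immediate when $\lambda=0$, using $C(\mu)\leq h(|b|)$. We therefore work in Case II.

Optimality of the interior point $\mu=\mu(a)$ provides a linear functional that majorizes $\Phi$ and agrees with it at $\mu$. Write it as $(b',c')\mapsto-\sum_x(b_x'\ln\beta_x+c_x'\ln\gamma_x)$. The optimality conditions are
$$b_x^{1-\lambda}\beta_x^\lambda=\hat b_x,\qquad c_x^{1-\lambda}\gamma_x^\lambda=\hat c_x.\tag{31}$$
Averaging their logarithms against $\mu$ confirms that the normalizing constant is $\Xi$.

Consider a product distribution in which $X$ has law $\xi$ and $\Pr(Y=0)=t$. The majorization says that
$$h(t)+H(\xi)+\sum_x\xi_x\ln\bigl(\beta_x^t\gamma_x^{1-t}\bigr)\leq0.$$
In particular, $|\beta|,|\gamma|\leq1$. Every component $(\xi,t)$ of an optimal decomposition in (1) attains equality, and so maximizes the left side. With $\rho_x=\ln(\beta_x/\gamma_x)$, this gives
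$$\xi_x=e^{h(t)}\beta_x^t\gamma_x^{1-t},\qquad\ln\frac t{1-t}=\sum_x\xi_x\rho_x.\tag{32}$$

Averaging over the components, $b_x=\mathbb E[t\xi_x]$ and $c_x=\mathbb E[(1-t)\xi_x]$. Put $m_x=b_x+c_x$. By (32) and Jensen's inequality,
$$b_x\ln\frac1{\beta_x}+c_x\ln\frac1{\gamma_x}=\mathbb E\bigl[\xi_x(h(t)-\ln\xi_x)\bigr]\leq m_x\ln\frac2{m_x}.\tag{33}$$

**Proof of Lemma 6.** We have $\Xi=O(N^3)$ and $c_x^{1-\lambda}\geq1/\Xi$, so $m_x\geq c_x\geq N^{-O(1)}$. By (31) and (33),
$$b_x-\hat b_x\leq b_x\ln(b_x/\hat b_x)=\lambda b_x\ln(b_x/\beta_x)\leq\tilde O(m_x/N).$$
In the other direction, the weighted arithmetic–geometric mean inequality gives
$$\hat b_x\leq b_x^{1-\lambda}\leq m_x^{-\lambda}(b_x+\lambda m_x)=b_x+\tilde O(m_x/N).$$
The same bounds hold for $c_x$. Since $\hat b_x\leq e^\eta\hat c_x$, they imply $m_x=O(\hat c_x)$, and (8) follows. ∎

**Proof of Lemma 7.** For part 1, let $\Xi'$ be the sum in (17), and let $\mu'=(b',c')$ be the normalization of $(\hat b,\hat c)$. Comparing $\mu$ with $\mu'$,
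$$\ln(\Xi'/\Xi)=D(\mu\|\mu')+\lambda C(\mu)\leq\lambda C(\mu')\leq\lambda h(|b'|).$$
The right side is negligible. Pinsker's inequality and $C(\mu)\leq h(|b|)$ finish this part.

For part 2, the hypotheses and (8) give $N^{-O(1)}\leq|b|\leq\tilde O(1/N)$. By (33), $\gamma_x\geq N^{-O(1)}$ for all $x$, and $\beta_x\geq N^{-O(1)}$ on $K$.

On $A$, the inequality $\xi_x\geq\beta_x\gamma_x$ gives $b_x\geq|b|\beta_x\gamma_x$. Then (31) yields $\hat b_x^{1/\lambda}\leq\beta_x\leq N^{O(1)}\hat b_x$. Consequently,
$$\rho_x=O(\ln N)\ \text{ on }K,\qquad-O(N^3)\leq\rho_x\leq-\Omega(N)\ \text{ on }A.$$

Call a component *rare* if $t\geq N^{-1/2}$, and *main* otherwise. Since $\mathbb Et=|b|$, the main components have total weight $1-o(1)$. In each of them, $\xi_x=(1+o(1))\gamma_x$ on $K$. Hence $\gamma(K)\leq2c(K)=O(|b|)$, and $\xi(A)=1-o(1)$. The second equation in (32) now gives $t\leq e^{-\Omega(N)}$. In a main component, $\xi_x/\gamma_x-1$ is therefore negligible for every $x$.

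In a rare component, $\xi(A)$ is negligible by (32). This proves that $b(A)$ is negligible. Hölder's inequality also gives
$$\xi(K)\leq e^{h(t)}\gamma(K)^{1-t}\leq\Bigl(\frac{e\gamma(K)}{1-t}\Bigr)^{1-t}.$$
If $1-t\geq3\gamma(K)$, the right side would be at most $1-N^{-O(1)}$, which is impossible. So $1-t=O(|b|)$, and the rare components have total weight $|b|+O(|b|^2)$.

Their contribution to $c_x$ is negligible on $A$ and is $O(|b|b_x)=O(|b|c_x)$ on $K$. Thus
$$c_x/\gamma_x=1-|b|+O(|b|^2)\ \text{ on }A,\qquad c_x/\gamma_x=1+O(|b|)\ \text{ on }K.\tag{34}$$

For a rare component and $x\in K$, we have $\xi_x=\beta_xe^{h(t)-(1-t)\rho_x}$. The exponent is $o(1)$, so $b_x=(1+o(1))|b|\beta_x$, and hence $\rho_x=\ln(1/|b|)+O(1)$. The exponent is therefore in fact
$$(1-t)\Bigl(\ln\frac{|b|}{1-t}+O(1)\Bigr)=O(|b|).$$
It follows that
$$b_x/\beta_x=|b|\,(1+O(|b|))\ \text{ on }K.\tag{35}$$

Substituting (34) and (35) in (31) gives (9). Substituting them in
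$$C(\mu)=\sum_xb_x\ln\frac{\beta_x}{b_x}+\sum_xc_x\ln\frac{\gamma_x}{c_x},$$
where the terms of the first sum with $x\in A$ are negligible, gives $C(\mu)=|b|\ln(e/|b|)+O(|b|^2)$. ∎
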